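# Polynomial Reach or Overspread: Limits of Malware Epidemics with Few Variants and No Shared Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stealthy malware must infect many nodes quickly and then stop. We ask when this is possible if only $G$ of $n$ nodes start under the attacker's control, the others are anonymous and share no clock, and an infection transmits only one of $s$ spreading variants or an inert one. Infected nodes make random contacts at unit rate and may have unlimited memory and private timers. The attacker sees everything and may intervene whenever two infected nodes meet. We prove an inequality for the exact stochastic process that holds for all such designs and policies. For fixed $s$ and homogeneous mixing, it shows that the probability of infecting many more than $GT^{2s+1}$ nodes by time $T\ge1$, yet stopping below $n/T$, tends to zero. This holds whenever the interventions only halt nodes, and for arbitrary interventions if $GT^{4s+3}\ll n$. Matching constructions determine the exponent of the least time needed to infect about $n^a$ nodes and stop. For polylogarithmic $G$ and $T$, a similar gap holds on sufficiently good expanders of polylogarithmic degree.

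## I. Introduction

A targeted malware can fail in two ways. It can spread too slowly to be useful before its exploit is patched, or it can spread so far that somebody notices. Stuxnet is the usual example of the second failure.

Eshghi, Sarkar and Venkatesh [1] formulated this tension as an optimal control problem. In their model only a fixed set of nodes, the *germinators*, follows the attacker's schedule. Other infected nodes do not keep time or coordinate, since such mechanisms are fragile and add visibility. For two particular variants, in the mean-field limit, they showed that the best policy switches once from spreading to stealth.

This leaves open what such an architecture can achieve at all. With a shared clock, a worm can grow exponentially and stop on a preset date, reaching about $K$ nodes in time $O(\log K)$. Can a few germinators obtain the same effect through better variants, private timers, halting signals or feedback? We show that with a bounded number of variants in a well-mixed network they cannot, and we determine how much time is lost.

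### A. Problem Description

We keep the germinators, passives and halting mechanism of [1], and replace the single spreading variant by $s$ arbitrary programs. There are three kinds of nodes:

1. *Susceptible* nodes have never received the malware.
2. *Autonomous* nodes run the program of the variant they received. They can remember, randomize and measure the time since their own infection. They know neither the global time nor any node identities.
3. *Commanded* nodes do whatever the attacker decides. Initially these are the $G$ germinators.

The variant is the only information that an infection carries. In particular, a hop counter with $s$ values counts as $s$ variants. When two infected nodes meet, the attacker may halt them or take command of them. A policy that never takes command of a new node is a *halting policy*.

The attacker wants a *strike*: at least $K$ infected nodes by time $T$, and only $O(K)$ ever. Each infection requires a transmission, so the second requirement is necessary for keeping the communication footprint proportional to $K$.

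### B. Results

Theorem 1 bounds the probability of reaching $K$ nodes by time $T$ without later exceeding $L$. It holds for finite $n$, for every design and every feedback policy. It requires only that nodes make contacts at a common rate and that no single target is too likely.

For fixed $s$ and homogeneous mixing, it shows that strikes are impossible in the range
$$GT^{2s+1}\ \ll\ K\ \ll\ n/T,$$
provided that the policy is a halting policy or $GT^{4s+3}\ll n$. An epidemic that outgrows the polynomial bound overspreads, and the attacker cannot recall it.

Theorem 2 gives a corresponding statement for sparse networks in which small sets have sufficiently few internal contacts. Thus the gap is not an artifact of homogeneous mixing.

Theorem 3 shows that the exponents above are sharp under homogeneous mixing. For fixed $s$, with $G$ and $K$ powers of $n$, the fastest strike takes time
$$\min\Big\{(K/G)^{1/(2s+1)},\ (n/G)^{1/(4s+3)},\ n/K\Big\}\cdot n^{o(1)}.$$
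For halting policies the middle term is absent.

## II. Literature Review

Optimal control of malware has mostly been studied for a fixed system of mean-field equations, using the Maximum Principle [1], [2]. We optimize over the transition rules as well as the controls, and analyze the finite stochastic system. The number of germinators may be as small as one.

Many rules for stopping an epidemic are known. Spreaders can lose interest on meeting informed nodes [3], [4], [5]. Self-stopping worms estimate when most vulnerable hosts have been reached [6]. Rumors can carry an age counter [7], and daisy-chain gene drives use a descending chain of elements to limit their own spread [8]. Our constructions borrow the descending chain and the loss-of-interest rule. Our main contribution is the converse, which applies to all rules at once.

The distinction between minor and major outbreaks is classical [9], [10]. Intermediate sizes occur near criticality [11], including in multistage epidemics [12], [13]. Those results concern specified, uncontrolled models. Here the design can be tuned to $n$, $K$ and $T$, and an adversary steers the process. We know of no earlier bound that is uniform over both.

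The closest computational model is that of Amir, Aspnes, Doty, Eftekhari and Severson [14], whose anonymous agents have large memories but exchange constant-size messages. They solve junta election and counting in $O(\log^2 n)$ time, with the whole population taking part. Our results show that a small alphabet can cost polynomial time when most agents must remain untouched.

The proofs use two classical ideas. A branching process conditioned on extinction is not supercritical [15], and the spectral radius of a nonnegative matrix is log-convex in the sense of Kingman [16]. We prove the forms that we need.

## III. System Model and Objective Formulation

### A. Contacts

There are $n$ nodes, of which $G\ge1$ are germinators. A node is *infected* if it is a germinator or has ever received a variant. Let $N(t)$ count infected nodes, so that $N$ is nondecreasing and $N(0)=G$.

Each infected node initiates contacts according to its own Poisson process of rate 1. A contact initiated by $v$ at time $t$ has target $v'$ with probability $W_t(v,v')$. The stochastic matrix $W_t$ may depend on the entire past. The network is:

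- *$d$-mixed* if always $W_t(v,v')\le 1/d$;
- *homogeneous* if $W_t\equiv1/n$, in which case $d=n$;
- *$(L,\varepsilon)$-expanding* if always $\sum_{v,v'\in S}W_t(v,v')\le\varepsilon|S|$ for every set $S$ of at most $L$ nodes.

### B. Variants and programs

There are $s\ge1$ active variants $1,\dots,s$ and a passive variant $0$. A newly infected node is autonomous and draws an independent private random string. Its *state* $y$ consists of its variant, this string, its age, and the ages at which it has contacted susceptibles.

A *design* is a measurable function $\ell(y)\in\{\varnothing,0,1,\dots,s\}$. A node in state $y$ that contacts a susceptible passes variant $\ell(y)$, or nothing if $\ell(y)=\varnothing$. Passive nodes never pass anything. The design may depend on all parameters of the problem.

### C. The attacker's controls

The attacker observes the whole history, including the random strings. She decides what a commanded node passes at each contact with a susceptible.

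A *collision* is a contact whose target is already infected. For each autonomous participant in a collision, she may leave its state unchanged, halt it (make it passive), or take permanent command of it. We set $\chi=0$ for halting policies and $\chi=1$ otherwise.

The finite-population versions of the no-halting and halting models of [1], started from germinators alone, have $s=1$ and $\chi=0$. Their unequal rates are obtained by rescaling time and ignoring contacts at random.

### D. Key observations

For a state $y$, let $y_r$ be the state after $r$ more time units without contacts. Let $y^+$ be the state just after a contact with a susceptible. For a function $\phi$ of the state, write $\phi^+=\phi(y^+)$, and let $\dot\phi$ be the derivative of $r\mapsto\phi(y_r)$. Let $\phi_j$ be the mean of $\phi$ at a node newly infected with variant $j$.

Fix $\delta\in(0,1/4]$ and $\mu>0$, and put $\eta=5\delta+\mu$. The *reference process* is the branching process in which all nodes are autonomous and every contact meets a fresh susceptible, with two modifications. Each contact, with probability $\delta$, transmits nothing and kills its initiator. Each node also dies at rate $\eta$.

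Let $q(y)$ be the probability that a node in state $y$ has finitely many future descendants in this process. Put
$$q_\varnothing=1,\qquad p=1-q,\qquad \sigma=1-q^+q_\ell .$$
Conditioning on the first event gives
$$q(y)=\int_0^\infty e^{-(1+\eta)r}\big[\delta+\eta+(1-\delta)(q^+q_\ell)(y_r)\big]\,dr .$$
Hence $q\ge\delta$, the function $r\mapsto q(y_r)$ is Lipschitz, and for almost every $r$,
$$\dot q+q^+q_\ell-q=-\delta\sigma-\eta p. \tag{1}$$

The next lemma assigns a value to each node. The value is a discounted count of its descendants, in which a descendant is down-weighted if its ancestors have created other chances of a runaway. It is polynomially bounded for every design.

**Lemma 1.** *Let $4\delta\le\lambda\le1$, $\kappa=\eta+5\lambda$ and $c=4^s\lambda^{-2s-1}$. There are functions $u,\tilde u$ of the state that take values in $[0,c]$, vanish on passives, are Lipschitz along $y_r$, and have the following properties. Put $z_j=1+u_j$, $\tilde z_j=1+\tilde u_j$ and $z_\varnothing=\tilde z_\varnothing=0$. Then $z_j,\tilde z_j\le\lambda c$, and almost everywhere along $y_r$,*
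$$\dot u+q_\ell u^++q^+z_\ell-u=\kappa u, \tag{2}$$
$$\dot{\tilde u}+\mathbf 1_{\{\sigma\le\delta\}}(\tilde u^++\tilde z_\ell)-\tilde u=\kappa\tilde u. \tag{3}$$

*Proof.* Follow one node, letting all its contacts meet susceptibles and letting nothing kill it. Its $k$-th contact occurs after time $t_k$, passes $\ell_k$, and leaves it in state $y^{(k)}$. Define
$$w_k=q(y^{(k)})\prod_{i<k}q_{\ell_i},\qquad \tilde w_k=\mathbf 1\{\sigma\le\delta\text{ at each of the first }k\text{ contacts}\}.$$
Let $\hat w_k$ stand for either weight. Since $\sigma\le\delta$ forces $q^+,q_\ell\ge1-\delta$, we have $\hat w_k\le\min\{1,(1-\delta)^{-k}w_k\}$.

With $\mathbb E_j$ denoting expectation for a newly infected node of variant $j\ge 1$, put
$$J_{ji}=\mathbb E_j\sum_{k:\,\ell_k=i}e^{-\kappa t_k}\hat w_k,$$
$$A_{ji}=\mathbb E_j\sum_{k:\,\ell_k=i}(1-\delta)^ke^{-\eta t_k}w_k,\qquad B_{ji}=\mathbb E_j\sum_{k:\,\ell_k=i}2^ke^{-5t_k}.$$
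The rows of $J$, including column $0$, sum to at most $\sum_{k\ge1}(1+\kappa)^{-k}=1/\kappa$. Those of $B$ sum to at most $\sum_{k\ge1}3^{-k}=1/2$. Matrix powers and spectral radii below refer to the block of active variants.

*Step 1: the spectral radius $\rho$ of $A$ is at most 1.* Let $f:[0,1]^s\to[0,1]^s$ be the generating function of the active children of a node in the reference process. The vector $\mathbf q=(q_1,\dots,q_s)$ is a fixed point of $f$ and is the limit of the iterates of $f$ from $0$. By monotonicity, $f(\mathbf x)\le\mathbf x$ implies $\mathbf q\le\mathbf x$.

A node survives its first $k$ contacts with conditional probability $(1-\delta)^ke^{-\eta t_k}$. The product of the extinction probabilities of its children, omitting the one born at contact $k$, then has conditional mean $w_k$. Hence $A$ is the Jacobian of $f$ at $\mathbf q$. It exists because the mean number of children is at most $1/\eta$.

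Suppose that $\rho>1$. Take a nonzero $\nu\ge0$ with $A\nu=\rho\nu$, and put $\mathbf x=\mathbf q-\epsilon\nu$ for small $\epsilon>0$. In coordinates where $\nu_j>0$,
$$f_j(\mathbf x)=q_j-\epsilon\rho\nu_j+o(\epsilon)\le x_j.$$
In the others, $f_j(\mathbf x)\le q_j=x_j$ by monotonicity. Thus $\mathbf q\le\mathbf x$, a contradiction.

*Step 2: closed walks.* We have $(1-\delta)^{-2}\le2^{4\delta}\le2^\lambda$ and $\hat w_k\le\hat w_k^{1-\lambda}$. Therefore
$$e^{-\kappa t_k}\hat w_k\le\big((1-\delta)^ke^{-\eta t_k}w_k\big)^{1-\lambda}\big(2^ke^{-5t_k}\big)^\lambda .$$
Hölder's inequality gives $J_{ji}\le A_{ji}^{1-\lambda}B_{ji}^\lambda$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so $(A^m)_{jj}\le1$. Applying Hölder's inequality again, now to the sum over closed walks,
$$(J^m)_{jj}\le\big((A^m)_{jj}\big)^{1-\lambda}\big((B^m)_{jj}\big)^\lambda\le2^{-\lambda m}.$$
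The total $J$-weight of closed walks at $j$ is thus at most $1/(1-2^{-\lambda})\le2/\lambda$.

*Step 3: all walks.* Let $\hat z_j$ be the total $J$-weight of walks starting at $j$, including the empty walk. No step leaves $0$, so $\hat z_0=1$. For $j\ge1$ we have $\hat z_j=1+\sum_iJ_{ji}\hat z_i$.

Let $Z_m$ be the largest such total when walks are confined to $0$ and some $m$ active variants. Then $Z_0=1$. Cut a walk at its last visit to its starting point. The first part is a closed walk. The remainder is either empty, or one step followed by a walk that avoids the starting point. Hence
$$Z_m\le\frac2\lambda\Big(1+\frac{Z_{m-1}}{\kappa}\Big)\le\frac4{\lambda^2}Z_{m-1},$$
and so $\hat z_j\le(2/\lambda)^{2s}=\lambda c$.

Finally, with $\hat z_\varnothing=0$, define
$$\hat u(y)=\mathbb E_y\sum_ke^{-\kappa t_k}\hat w_k\hat z_{\ell_k}.$$
Then $\hat u\le\lambda c/\kappa\le c$ and $\hat u_j=\hat z_j-1$. Conditioning on the first contact, as for (1), gives (2) when $\hat w=w$ and (3) when $\hat w=\tilde w$. ∎

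### E. Problem statement

Let $K\ge G$ be an integer. A design and a policy form a *$(K,T)$-strike* if
$$\Pr\big(N(T)\ge K,\ N(\infty)\le100K\big)\ge1/2 .$$
Let $T^*$ be the infimum of the times $T$ for which a strike with $s$ active variants exists. Let $T_h^*$ be the same infimum over halting policies. We seek to bound the probability of fast but contained spread, and to determine $T^*$ and $T_h^*$.

## IV. Structural Results

Throughout this section $G\le K\le L$ are integers and $x=\max\{1,T/s\}$.

### A. Results for well-mixed networks (proved in §IV-D)

**Theorem 1.** *In a $d$-mixed network, for every design with $s$ active variants, every policy, and all $T,D>0$,*
$$\Pr\big(N(T)\ge K,\ N(T+D)\le L\big)^2\le(25x)^{2s+1}\Big(\frac GK+\chi\frac{xK}d\Big)\,e^{26TL/d}\,(2L)^{T/D}.$$

The first factor is the amplification that $s$ variants can provide without running away. The two terms in parentheses account for the germinators and for nodes brought under command. The exponential accounts for halting by collisions. The last factor allows for runaways that have not yet reached $L$.

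**Corollary 1.** *Assume homogeneous mixing, fix $s$, and let $n\to\infty$ with $T\ge1$ and $K/(GT^{2s+1})\to\infty$. Suppose that the policy is a halting policy or that $GT^{4s+3}/n\to0$. Then, uniformly over designs and such policies,*
$$\Pr\big(N(T)\ge K,\ N(T+T\log 2n)\le n/T\big)\to0 .$$

*Proof.* Take $L=\lfloor n/T\rfloor$ and $D=T\log2n$. The event is empty if $K>L$. Otherwise $x\le T$, and the last two factors in Theorem 1 have product at most $e^{27}$. This settles the case $\chi=0$.

For $\chi=1$, replace $K$ by $\min\{K,\lceil\sqrt{Gn/T}\,\rceil\}$, which only enlarges the event. The bound becomes
$$O\Big(GT^{2s+1}/K+\sqrt{GT^{4s+3}/n}\Big),$$
which tends to zero. ∎

The corollary gives the defender a cheap remedy. Suppose that $k$ nodes are sampled uniformly, independently of the attack, and report when they are infected. Under the same hypotheses, the probability that $N(T)\ge K$ but none of them reports by time $T+T\log 2n$ is at most $e^{-k/T}+o(1)$. The number of monitors needed is proportional to $T$, whatever the size of the network.

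### B. Results for sparse networks (proved in Appendix A)

On a graph of degree $d$, Theorem 1 loses its force once $L$ is much larger than $d/T$. Expansion carries the conclusion much further.

**Theorem 2.** *Let $T\ge1$, $L\ge2$ and $D=T\log2L$. Suppose that the network is $(L,\varepsilon)$-expanding and $\varepsilon K(4D)^{4s+7}\le1$. Then for every design with $s$ active variants and every policy,*
$$\Pr\big(N(T)\ge K,\ N(T+D)\le L\big)^2\le3\,(25x)^{2s+1}\Big(\frac GK+2\varepsilon xK\Big).$$

**Corollary 2.** *For all fixed $s$ and $b$ there is a $b'$ with the following property. Let $1\le G,T\le(\log n)^b$. Let $W$ be the random-walk matrix of a regular graph, with second largest eigenvalue at most $(\log n)^{-b'}$. Then, uniformly over designs and policies,*
$$\Pr\big(N(T)\ge GT^{2s+1}\log n,\ \ N(T+T\log2n)\le n/(\log n)^{b'}\big)\to0 .$$

*Proof.* Expanding the indicator of $S$ in an eigenbasis of $W$ gives
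$$\sum_{v,v'\in S}W(v,v')\le|S|^2/n+(\log n)^{-b'}|S|.$$
Apply Theorem 2 with $L=\lfloor n/(\log n)^{b'}\rfloor$, $\varepsilon=2(\log n)^{-b'}$, $K=\lceil GT^{2s+1}\log n\rceil$ and $b'$ large. ∎

The eigenvalue condition holds, for example, for Ramanujan graphs of degree at least $4(\log n)^{2b'}$.

### C. Results for the fastest strike (proved in Appendix B)

**Theorem 3.** *Assume homogeneous mixing.*

*(i) Fix $s$ and $0\le b<a<1$, and let $G=\lceil n^b\rceil$ and $K=\lceil n^a\rceil$. As $n\to\infty$,*
$$\frac{\log T_h^*}{\log n}\to\min\Big\{\frac{a-b}{2s+1},\,1-a\Big\},\qquad \frac{\log T^*}{\log n}\to\min\Big\{\frac{a-b}{2s+1},\,\frac{1-b}{4s+3},\,1-a\Big\}.$$

*(ii) There is an absolute constant $C$ such that the following holds for every $s$. Put $m=(K/G)^{1/(2s+1)}$. If $m\ge C$ and $smK\le n$, then*
$$sm/C\le T_h^*\le Csm.$$
*If also $mK^2\le Gn$, the same bounds hold for $T^*$.*

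For one germinator and one active variant, a strike of size $n^a$ by a halting policy takes time $n^{\min\{a/3,\,1-a\}+o(1)}$. The slowest strikes have intermediate size. Small ones need little amplification, and large ones generate enough collisions to stop themselves.

### D. Proof of Theorem 1

#### 1) Proof methodology outline

Let $\tau$ be the first time at which $N=K$. Let $\Phi=\prod_vq(y_v)$, where $v$ ranges over autonomous nodes and $y_v$ is the state of $v$. We first show that reaching $K$ early forces $\Phi(\tau)$ to be small. We then show that if $\Phi(\tau)$ is small, no policy is likely to contain the epidemic.

Both steps use supermartingales. The system moves deterministically between contacts, which occur at total rate at most $n$. Our functionals $H$ are positive, bounded on bounded time intervals, and Lipschitz between contacts.

The *drift* of $H$ is its derivative between contacts plus the sum of its expected jumps weighted by their rates. Subtracting the integrated drift from $H$ leaves a martingale. Write $\Gamma(H)$ for the drift divided by $H$. Thus $\Gamma(H)\le0$ at almost all times makes $H$ a supermartingale.

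A collision can change two nodes at once, and we separate these changes by taking a square root. Suppose that each autonomous node has a number $X_v\ge1$ such that any collision multiplies $H$ by at most the product of $X_v$ over its autonomous participants. Define $\Gamma^*(H)$ like $\Gamma(H)$, but replace the relative jump at a collision by the sum of $X_v-1$ over those participants. The inequality
$$\sqrt{XX'}-1\le\tfrac12(X-1)+\tfrac12(X'-1), \tag{4}$$
used with $X'=1$ when there is only one factor, gives $\Gamma(\sqrt H)\le\frac12\Gamma^*(H)$.

Let $\alpha_v$ be the probability that a contact initiated by $v$ is a collision. Let $\iota_v$ be the rate at which other infected nodes target $v$. In a $d$-mixed network, $\alpha_v,\iota_v\le N/d$.

#### 2) Time interval leading up to $\tau$

**Lemma 2.** *In a $d$-mixed network with $K/d\le\delta$, and with $\lambda,\kappa,c$ as in Lemma 1,*
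$$\Big(\mathbb E\big[\sqrt{\Phi(\tau)}\,;\ \tau\le T\big]\Big)^2\le c\,e^{(\kappa+\delta)T}\Big(\frac{2G}K+\frac{\chi K}{\lambda d}\Big).$$

*Proof.* Let $N_c\ge1$ count commanded nodes. Put $h_v=u(y_v)/q(y_v)$ and $R=4\chi K^2/(\kappa d)$, and define
$$U=N+\sum_vh_v+c(N_c+R),\qquad H=e^{-(\kappa+\delta)t}\,\Phi U .$$
For an autonomous node $v$, put $U_v=U-h_v\ge c$. With $q$ and $u$ evaluated at $y_v$,
$$\Phi U=(\Phi/q)\,[\,qU_v+u\,]. \tag{5}$$
Take
$$X_v=\frac{U_v+u+2\chi c}{qU}\ge1 .$$

We first check that these numbers bound the effect of a collision. Halting $v$ alone, or taking command of it, multiplies $H$ by at most $X_v$. Changing both $v$ and $v'$ multiplies $H$ by at most
$$\frac{U-h_v-h_{v'}+2\chi c}{q(y_v)\,q(y_{v'})\,U}.$$
This is at most $X_vX_{v'}$, because $h_v+h_{v'}\le U$ implies
$$U(U-h_v-h_{v'}+2\chi c)\le(U-h_v+2\chi c)(U-h_{v'}+2\chi c).$$

We now bound the contributions to $U\,\Gamma^*(H)$ before $\tau$.

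*Discounting.* The exponential factor contributes at most
$$-(\kappa+\delta)\sum_vh_v-\kappa cN_c-\kappa cR. \tag{6}$$

*Commanded nodes.* Passing variant $j$ changes $\Phi U$ to a quantity with mean $\Phi\,(q_j(U+1)+u_j)\le\Phi\,(U+z_j)$. Since $z_j\le\lambda c\le\kappa c$, these transmissions contribute at most $\kappa cN_c$ in total.

*An autonomous node $v$.* A contact with a susceptible changes the bracket in (5) to a quantity with mean at most
$$Y=q^+q_\ell U_v+q_\ell u^++q^+z_\ell .$$
Without collisions, (1) and (2) would bound the drift of the bracket due to $v$ by
$$\dot qU_v+\dot u+Y-(qU_v+u)=-U_v(\delta\sigma+\eta p)+\kappa u .$$
In $\Gamma^*$, a collision is charged as if it changed the bracket to $U_v+u+2\chi c$. Collisions initiated by $v$ replace ordinary contacts, and so add at most $\alpha_v(\sigma U_v+u+2\chi c)$. Incoming collisions add $\iota_v(pU_v+2\chi c)$.

Divide by $q$, and use $\alpha_v,\iota_v\le\delta$ and $\eta\ge5\delta$. The contribution of $v$ is at most
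$$(\kappa+\delta)h_v-\frac{4\delta pU_v}q+\frac{2\chi c(\alpha_v+\iota_v)}q .$$
Since $1/q=1+p/q$ and $c\le U_v$, this is at most
$$(\kappa+\delta)h_v+2\chi c(\alpha_v+\iota_v)\le(\kappa+\delta)h_v+4\chi cK/d.$$

There are at most $K$ autonomous nodes, and $4\chi cK^2/d=\kappa cR$. So (6) cancels all the other contributions, and $\sqrt H$ stopped at $\tau$ is a supermartingale.

Finally, $H(0)\le2cG+\chi cK^2/(\lambda d)$, while $H(\tau)\ge e^{-(\kappa+\delta)T}K\Phi(\tau)$ on $\{\tau\le T\}$. Optional stopping at $\min\{\tau,T\}$ proves the lemma. ∎

#### 3) Time interval after $\tau$

**Lemma 3.** *In a $d$-mixed network with $L/d\le\delta$ and $\mu D\ge\log2L$, the probability that $N(\tau+D)\le L$, given the history up to a finite $\tau$, is at most $\sqrt{2\Phi(\tau)}$.*

*Proof.* For $t\ge\tau$ put
$$\theta=e^{-\mu(t-\tau)},\qquad g_v=1-\theta p(y_v),\qquad\Psi=\prod_vg_v, \tag{7}$$
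and take $X_v=1/g_v$. Transmissions by commanded nodes can only decrease $\Psi$.

Between contacts, $\dot g_v=\theta(\dot q+\mu p)$. A contact of $v$ with a susceptible replaces $g_v$ by a factor with mean
$$(1-\theta p^+)(1-\theta p_\ell)\le1-\theta\sigma,$$
where we used $\theta^2\le\theta$. The contribution of $v$ to $\Gamma^*(\Psi)$ is therefore at most
$$\frac\theta{g_v}\big[\dot q+\mu p+p-(1-\alpha_v)\sigma+\iota_vp\big]=-\frac\theta{g_v}\big[(\delta-\alpha_v)\sigma+(5\delta-\iota_v)p\big], \tag{8}$$
where the equality is (1). This is nonpositive while $N\le L$.

Thus $\sqrt\Psi$, stopped when $N$ exceeds $L$, is a supermartingale that starts at $\sqrt{\Phi(\tau)}$. If $N(\tau+D)\le L$, then $\Psi(\tau+D)\ge1-Le^{-\mu D}\ge1/2$. The lemma follows. ∎

#### 4) Choice of parameters

Suppose first that $L/d>1/4$. Since $\mathbb EN(T)\le Ge^T$, the probability in Theorem 1, and hence its square, is at most $Ge^T/K$. This is below the stated bound.

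Otherwise take
$$\delta=L/d,\qquad\mu=(\log2L)/D,\qquad\lambda=\max\{1/x,\,4\delta\}.$$
Then $c\le4^sx^{2s+1}$ and $(\kappa+\delta)T\le26\delta T+\mu T+5s$.

The event in the theorem implies $\tau\le T$ and $N(\tau+D)\le L$. By Lemmas 2 and 3, the square of its probability is at most
$$4\,(4e^5)^s\,x^{2s+1}\Big(\frac GK+\chi\frac{xK}d\Big)e^{26TL/d}(2L)^{T/D}.$$
Since $4e^5<25^2$, Theorem 1 follows. ∎

## V. Future Directions

The construction that attains the middle exponent of Theorem 3 relies on the attacker commanding nodes that collide. We do not know whether a fixed local rule for collisions can attain it.

For sparse networks we have no matching construction. The expansion condition in Theorem 2 is unlikely to be the weakest possible, and it excludes graphs of bounded degree as $L$ grows.

Our results assume a common contact rate and anonymous nodes. Differences between nodes can act as extra variants, and it would be useful to measure how many. The adaptive defense of [1] is also outside our model. By slowing the epidemic, such a defense might supply the stopping signal that the attacker lacks.

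## Appendix A: Proof of Theorem 2

In an expanding network the total collision rate is at most $\varepsilon N$ while $N\le L$. These collisions could be concentrated on the few nodes that drive the growth. We therefore add a potential that controls $N$.

Take $\delta=1/(4D)$ and $\mu=1/T$. Note that $D>T\ge x\ge1$ and $\mu D=\log2L$.

#### 1) Time interval leading up to $\tau$

Sets of size at most two show that the network is $d$-mixed with $d=1/(2\varepsilon)$. The hypothesis gives $K/d\le\delta$. Lemma 2 with $\lambda=1/x$ yields
$$\Big(\mathbb E\big[\sqrt{\Phi(\tau)}\,;\ \tau\le T\big]\Big)^2\le2e^{5/2}(4e^5)^sx^{2s+1}\Big(\frac GK+2\varepsilon xK\Big). \tag{9}$$

#### 2) Time interval after $\tau$

Apply Lemma 1 again, now with $\lambda=1/D$. Then $\kappa=\mu+25\delta$ and $c=4^sD^{2s+1}$, and the hypothesis implies
$$\varepsilon\le\frac{\delta^5}{256\,c^2K}. \tag{10}$$
Keep $\theta$ and $\Psi$ from (7), and put
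$$\tilde U=N+\sum_v\tilde u(y_v)+cN_c,\qquad\xi=\frac{\delta^2}{2c^2K}\,e^{-\kappa(t-\tau)} .$$
The estimates below hold for $\tau\le t\le\tau+D$, while $N\le L$.

*The drift of $\tilde U$.* Suppose first that all contacts meet susceptibles. By (3), an autonomous node contributes at most
$$\kappa\tilde u+2c\,\mathbf 1_{\{\sigma>\delta\}}\le\kappa\tilde u+2c\sigma/\delta.$$
A commanded node contributes at most $\kappa c$. A collision replaces a jump of at least $-c$ by a jump of at most $2c$. With $\Sigma=\sum_v\sigma(y_v)$, the drift of $\tilde U$ is thus at most
$$\kappa(\tilde U-N)+2c\Sigma/\delta+3c\varepsilon N .$$

Jumps of $\tilde U$ have size at most $3c$ and occur at rate at most $N$. Also $3c\xi\le1$. Using $e^r\le1+r+r^2$ for $|r|\le1$,
$$\Gamma(e^{\xi\tilde U})\le\xi N(-\kappa+3c\varepsilon+9c^2\xi)+\frac{2c\xi}\delta\Sigma\le-20\delta\xi N+\theta\delta\Sigma. \tag{11}$$
The last step uses $\kappa\ge25\delta$, $c\varepsilon\le\delta$, $9c^2\xi\le2\delta$ and $2c\xi\le\theta\delta^2$.

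*The drift of $\Psi$.* Without collisions, (8) bounds $\Gamma(\Psi)$ by $-\theta\delta\Sigma$. That calculation charged an ordinary contact a relative jump of $(1-\theta\sigma)/g_v-1\ge-\theta$. Since $g_v\ge\max\{\delta,1-\theta\}$, a collision has relative jump at most $2\theta/\delta^2$. Hence
$$\Gamma(\Psi)\le-\theta\delta\Sigma+3\theta\varepsilon N/\delta^2. \tag{12}$$

*Combining the two.* On the interval considered, $\xi/\theta\ge e^{-25/4}\delta^2/(2c^2K)$. By (10) and $3/256<10e^{-25/4}$, the right sides of (11) and (12) have nonpositive sum. By (4), $(\Psi e^{\xi\tilde U})^{1/2}$ is a supermartingale until time $\tau+D$ or until $N$ exceeds $L$.

Since $\tilde U(\tau)\le2cK$, its square starts at no more than $e^{1/16}\Phi(\tau)$. If $N(\tau+D)\le L$, its square ends at no less than $1/2$. The conditional probability of that event is therefore at most $\sqrt{3\Phi(\tau)}$. Together with (9) and $6e^{5/2}<75$, this proves the theorem. ∎

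## Appendix B: Proof of Theorem 3

#### 1) Lower bounds

For (i), let $T$ be a fixed nonnegative power of $n$ below the claimed one. Then $100K\le n/T$ for large $n$, and the hypotheses of Corollary 1 hold. So no strike exists.

For (ii), consider a strike with $T\le sm$. Then $x\le m$, $TK\le n$ and $\chi xK/n\le G/K$. Theorem 1 with $L=100K$ and $D\to\infty$ gives
$$1/4\le2e^{2600}(25x/m)^{2s+1}.$$
Hence $x\ge m/C_0$ for an absolute constant $C_0$. If $m>C_0$, then $x>1$, and $T=sx\ge sm/C_0$.

It remains to construct a strike for each of the three terms. We may assume that $K\le n/400$.

#### 2) The relay design

Fix a real $m\ge2$ and put $M=m^{2s}$. A node with variant $j\ge1$ behaves as follows.

- At its first contact with a susceptible, it passes $j$ with probability $1-1/m$, and otherwise passes nothing.
- At each later such contact, it passes $j-1$ and then stops for good with probability $1/m$.

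A *seed* is a node that receives variant $s$ from a commanded node. The attacker leaves all active nodes untouched.

Every infected node meets susceptibles at the same rate $1-N/n$. Measured in the *ideal time* $\int(1-N/n)\,dt$, the families of the seeds are therefore independent copies of one branching process, until the population is exhausted. While $N<K$, ideal time runs at speed at least $1/2$.

A node that starts level $j$ generates a chain of nodes of variant $j$, whose length is geometric on $\{1,2,\dots\}$ with mean $m$. Each member of the chain starts level $j-1$ a geometric number of times, also with mean $m$. A geometric sum of independent geometric variables is geometric. So the number of passives descending from one seed is geometric with mean $M$, and has second moment at most $2M^2$. The whole family has mean size
$$M+\sum_{i=0}^{s-1}m^{2i+1}\le2M.$$

Member $i\ge0$ of a chain exists with probability $(1-1/m)^i$. Given that it exists, it starts the next level for the $k$-th time with probability $(1-1/m)^{k-1}$. This happens after mean ideal time $i+1+k$ from the start of the chain. With these weights the average delay per level is $2m$. The sum of the birth times of a seed's passives therefore has mean $2smM$.

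It follows that on average at least $3M/4$ of these passives are born within ideal time $8sm$. Chebyshev's inequality now gives:

> (∗) Except with probability $32/S$, a batch of $S$ seeds produces at least $SM/2$ passives within ideal time $8sm$ of the last planting.

Take $m=(K/G)^{1/(2s+1)}\ge200$. Let the germinators plant $S=\lceil2Gm\rceil\le3Gm$ seeds and then stop. Three things can go wrong:

- Planting takes more than ideal time $30m$. By Markov's inequality this has probability at most $1/10$.
- The conclusion of (∗) fails. This has probability at most $32/400$.
- The families have more than $99K$ members in total. Their mean total is at most $6K$, so this has probability at most $6/99$.

Since $SM/2\ge K$, this is a $(K,76sm)$-strike by a halting policy. It completes (ii) and gives the first term in (i).

#### 3) The slow design

Put $\rho=K/n$. The germinators create one node of variant 1 and then stop. A node of this variant passes it with probability $4\rho$ at each contact with a susceptible. It is halted when it first initiates a collision, as in the rule of [4].

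While $N<K$, the number of active nodes dominates a linear birth-and-death process with per-node rates $3\rho$ and $\rho$. At any time $t$, that process is alive with probability at least $2/3$. Given that it is alive, its size is geometric with mean at least $e^{2\rho t}$ [15]. At $t=\log(100K)/(2\rho)$ its size is therefore at least $K$ with probability at least $2/3-1/100$. The first node is created within time $10$, except with probability at most $e^{-5}$.

Once $N$ reaches $8K$, each active node reproduces at rate at most $4\rho$ and is halted at rate at least $8\rho$. The expected number of further infections is then at most $8K$. Thus $N(\infty)>100K$ has probability at most $8/92$.

The failure probabilities sum to less than $1/2$. So $T_h^*\le(n/K)\log(100K)$, which gives the term $1-a$.

#### 4) Reseeding through collisions

We need only treat the case in which $(1-b)/(4s+3)$ is strictly the smallest of the three exponents. Let $m$ be a fixed power of $n$ whose exponent is slightly larger, but still below the other two. Then
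$$Gm^{2s+1}=o(K),\qquad mK=o(n),\qquad\Lambda:=Gm^{4s+3}/n\ge n^{\Omega(1)} .$$
Use the relay design with this $m$. Define
$$P_1=\lceil Gm^{2s+1}\rceil,\qquad P_{k+1}=\min\{K,\lceil\Lambda P_k\rceil\}.$$
This sequence reaches $K$ after a bounded number of steps, and we stop it there.

In round $k$ the attacker plants $\lceil2P_k/M\rceil$ seeds, a number that tends to infinity. By (∗), with probability $1-o(1)$ they produce $P_k$ new passives within a further ideal time $8sm$. In round 1, the germinators do the planting in ideal time $O(m)$ with probability $1-o(1)$.

After round $k$, the attacker selects $P_k$ of the new passives and waits for time $m$. She takes command of each selected node that initiates a contact with a selected node. These events are independent, and each has probability
$$1-e^{-mP_k/n}\ge\frac{mP_k}{2n}.$$
The expected number of such nodes is at least $mP_1^2/(2n)\ge\Lambda/2\to\infty$. So with probability $1-o(1)$ she obtains at least
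$$\frac{mP_k^2}{4n}\ge\frac{\Lambda P_k}{4mM}$$
commanded nodes. The next round needs only $O(m)$ seeds per commanded node. Planting therefore again takes ideal time $O(m)$ with probability $1-o(1)$.

Hence $N$ reaches $K$ within time $O(sm)$ with probability $1-o(1)$. Since $\sum_kP_k\le3K$ for large $n$, all the families together have mean size at most $13K$. They exceed $99K$ with probability at most $13/99$.

This is a strike. Letting the exponent of $m$ decrease to $(1-b)/(4s+3)$ completes the proof. ∎
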